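# One sketched derivative closes the computational gap in Gaussian single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Sobolev training introduced by Fisher, Li, Marzouk and Schorlepp, all gradients of a single-index target are projected onto the same few random directions. Random feature models gain little from such data. We ask what the data are worth to an arbitrary efficient learner. From function values alone, statistical query and low-degree algorithms need $d^{\ell^*/2}$ samples, and the generative exponent $\ell^*$ is unbounded over smooth ridge functions. We prove that one fixed directional derivative lowers the exponent to one for every ridge function in a class that contains ReLU and the known smooth hard examples, under arbitrary Gaussian noise. A linear-time estimator that does not know the ridge function then learns from $O(d)$ samples, which is the optimal order. Queries of bounded polynomial degree in the derivative, including gradients of the squared Sobolev loss, cannot achieve this. For smooth $r$-index targets vanishing at infinity, we show that sketched gradients bound the generative leap exponent in terms of $r$ alone, and that sketched Hessians reduce it to one.

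## 1 Introduction

Many simulators and pretrained networks return a directional derivative for about the price of a function value, and Sobolev training [2, 3] fits a model to both. Fisher, Li, Marzouk and Schorlepp [1] proposed a high-dimensional model of this practice. The target is $f_0(x)=\phi(\langle\theta_0,x\rangle)$, and every gradient is projected onto the same $k=O(1)$ random directions. Their replica analysis predicts that a random feature (RF) model learns only the affine part of $f_0$. It also predicts that gradient data do not improve function prediction at large overparameterization.

This leaves open whether the limitation lies in the RF model or in the data. There is good reason to suspect the data. Up to noise, all sketched gradients are multiples of one vector in $\mathbb R^k$, which contains only $k$ of the $d$ coordinates of $\theta_0$. In effect, each input just receives a second label $\phi'(\langle\theta_0,x\rangle)$. We therefore ask:

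> For which ridge functions does a shared gradient sketch make the target efficiently learnable from $O(d)$ samples?

Under a mild regularity condition, the answer is *all of them*. The reason is that the curve $(\phi,\phi')$ crosses itself transversally at only countably many points. A value and a slope thus determine all higher derivatives almost surely. Differentiation lowers the Hermite degree, so some function of the two labels must correlate with the index.

As an illustration, take $\phi(\omega)=\omega^2e^{-\omega^2}$. Its generative exponent is four, so statistical query (SQ) and low-degree algorithms need order $d^2$ function values [4]. With one fixed directional derivative per sample, a weighted average of $O(d)$ inputs estimates $\theta_0$ to any fixed accuracy.

### 1.1 Main contributions

1. We prove that sketched Sobolev data have generative exponent one, for every admissible ridge function and every Gaussian noise covariance (Theorem 2.1).
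2. For smooth $r$-index targets vanishing at infinity, we bound the leap exponent by $\binom{2r-2}{r-1}$. With sketched Hessians, every direction has exponent one (Theorem 2.2).
3. We give exact proportional asymptotics for an estimator that knows nothing about $\phi$ (Theorem 3.1). For noiseless data we also bound the signal strength explicitly, and the bound is sharp within a factor of two for high-frequency cosines (Theorem 3.2).
4. We construct smooth ridge functions for which the gain is invisible to queries of any prescribed polynomial degree in the gradient data (Theorem 3.3).

Section 2 states the structural results and Section 3 their consequences. All proofs are in the appendices.

**Remark 1.1.** No replica or Gaussian equivalence assumption is used. Apart from textbook facts, the proofs rely on one external result, Ax's theorem, which is stated in Appendix C. The constant in $O(d)$ depends on the ridge function, the noise and the sketch alignment. We do not know whether the multi-index bound is sharp for $r\ge2$.

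### 1.2 Related literature

#### 1.2.1 Sample complexity of index models

Damian, Pillaud-Vivien, Lee and Bruna [4] introduced the generative exponent, extending the weak recovery criterion of [7]. They proved SQ and low-degree lower bounds of order $d^{\ell^*/2}$, gave a matching algorithm, and constructed smooth ridge functions of every exponent. Damian, Lee and Bruna [5] extended the theory to several indices; see also [6]. These works express the complexity in terms of the exponent, whereas we show that derivative observations constrain the exponent itself. A different route to linear sample complexity shifts the input distribution at random [8]. Our inputs remain standard Gaussian.

#### 1.2.2 Learning with derivative data

Active subspace methods [10] read the index space off full gradients. Fornasier, Schnass and Vybíral [9] reconstruct gradients from shared directional derivatives by compressed sensing, which requires compressible indices and a growing number of directions. Neither mechanism is available for a generic $\theta_0$ and $k=1$.

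#### 1.2.3 Sources of the techniques

The principle that a function and its derivative locally determine the higher derivatives underlies classifying curves in Cartan's equivalence method [11]. We need an almost sure version that compares distant branches. Ax's theorem [12] was recently used to show that Gaussian mixtures have finitely many critical points [13, 14], an idea that [13] credits to Wang. Our mixtures differ in having unknown weights that vary along the curve under study.

Our estimator is inverse regression [15] with a random label transformation. The hard examples extend the flow construction of [4], and the SQ bound uses a standard second moment argument [16, 4]. The dependence of query complexity on the loss function was studied for sparse functions in [17].

## 2 Theoretical result: The generative exponent of sketched Sobolev data

### 2.1 Setup

We use the data model of [1], with the teacher normalized to $\|\theta_0\|=1$. The inputs $x_i\sim\mathcal N(0,I_d)$ are iid, and the sketch $V_k\in\mathbb R^{d\times k}$ has iid standard Gaussian entries. Write $\omega_i=\langle\theta_0,x_i\rangle$ and $\varpi=V_k^\top\theta_0\sim\mathcal N(0,I_k)$. The labels are
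$$
\Upsilon_i=(y_i,y_i')=\big(\phi(\omega_i),\ \varpi\,\phi'(\omega_i)\big)+\eta_i\in\mathbb R^{1+k},
\tag{2.1}
$$
where the noises $\eta_i\sim\mathcal N(0,C_\eta)$ are independent of everything else. The covariance $C_\eta$ may be singular or zero. As in [1], we condition on the alignment $\varpi$, which is almost surely nonzero.

**Definition 2.1.** A ridge function $\phi$ is *admissible* if it is nonconstant and locally absolutely continuous, and some version of $\phi'$ has total variation at most $C(1+R)^C$ on $[-R,R]$, for some $C$ and all $R>0$.

This class contains ReLU, the absolute value, nonconstant polynomials, and all nonconstant $C^2$ functions whose second derivative grows at most polynomially.

Let $\varrho$ be the standard Gaussian density, $\mathrm{He}_m$ the Hermite polynomials, and $h_m=\mathrm{He}_m/\sqrt{m!}$. For $\omega\sim\mathcal N(0,1)$, put $c_m=\mathbb E[\phi(\omega)h_m(\omega)]$. The generative exponent [4] and the signal strength of a label $Y$ are
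$$
\ell^*(Y)=\min\{m\ge1:\ \mathbb E[\mathrm{He}_m(\omega)\mid Y]\neq0\},
\qquad
I(Y)=\mathbb E\big[\mathbb E[\omega\mid Y]^2\big].
$$
Here "$\ne0$" means "not almost surely zero". Thus $\ell^*(Y)=1$ exactly when $I(Y)>0$.

### 2.2 Single-index targets

**Theorem 2.1.** *For every admissible $\phi$, every $k\ge1$, every $C_\eta$ and every $\varpi\ne0$,*
$$
\ell^*(\Upsilon)=1 .
$$

The proof is in Appendices A and B.

**Remark 2.1.**

(a) Both labels are needed. The functions in Theorem 3.3 have $\ell^*(\phi(\omega))$ arbitrarily large. For their antiderivatives, the derivative label alone has arbitrarily large exponent.

(b) Some regularity is needed. Thresholding one of these functions at a nonzero regular value in its range gives a step function of large exponent, and its derivative vanishes almost everywhere.

(c) One fixed finite difference also suffices. By the theorem, $\mathbb E[\omega T(\phi,\phi')]\ne0$ for some bounded continuous $T$. By dominated convergence, this persists when $\phi'$ is replaced by a difference quotient with a small step. Hence, if $\langle v,\theta_0\rangle\neq0$, the pair $(f_0(x),f_0(x+\epsilon v))$ has exponent one for all small $\epsilon\ne0$.

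### 2.3 Multi-index targets

Now let $f_0(x)=g(z)$ with $z=U^\top x$, where $U\in\mathbb R^{d\times r}$ has orthonormal columns. The alignment $\varpi=V_k^\top U$ is a standard Gaussian $k\times r$ matrix, and the label is
$$
\Upsilon=\big(g(z),\ \varpi\nabla g(z)\big)+\eta .
$$
For a proper subspace $S\subset\mathbb R^r$, let $\ell(S)$ be the least positive degree of a Hermite polynomial in $z_{S^\perp}$ whose conditional mean given $(\Upsilon,z_S)$ is nonzero. The generative leap exponent $\ell^*$ of [5] is the maximum of $\ell(S)$ along a particular flag of subspaces. Put
$$
N_s=\binom{2s-2}{s-1},\qquad\text{so that } N_1=1,\ N_2=2,\ N_3=6 .
$$

**Theorem 2.2.** *Let $g\in C^\infty(\mathbb R^r)$ be nonzero and tend to zero at infinity.*

*(a) If $\varpi$ has rank $r$, which holds almost surely for $k\ge r$, then $\ell(S)\le N_{r-\dim S}$ for every proper subspace $S$. In particular, $\ell^*\le N_r$.*

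*(b) For every $k\ge1$ and almost every $\varpi$, we have $\ell(\{0\})\le N_r$.*

*(c) Suppose that $\varpi$ has rank $r$ and that $\Upsilon$ also contains $V_k^\top\nabla^2f_0(x)V_k$, with Gaussian noise. Then $\mathbb E[\langle e,z\rangle\mid\Upsilon]\ne0$ for every nonzero $e\in\mathbb R^r$.*

The proof is in Appendix C. Without derivatives, the exponent is unbounded on this class for every $r$, as products $\prod_a\phi(z_a)$ of the functions in Theorem 3.3 show.

By [5], the index space can be recovered in polynomial time from $O(d^{\max(1,\ell^*/2)})$ samples. That paper uses scalar labels, but encoding $\Upsilon$ injectively as one real number leaves the exponent unchanged. So on this class, sketched gradients give linear sample complexity for two indices, and sketched Hessians give it for any fixed number of indices.

## 3 Predictions of the theory

### 3.1 Generalization error in the proportional regime

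We return to (2.1). For a nonzero square-integrable label transformation $T$, define
$$
\hat\theta=\frac{\sum_{i\le n}T(\Upsilon_i)x_i}{\big\|\sum_{i\le n}T(\Upsilon_i)x_i\big\|},
\qquad
I_T=\frac{\mathbb E[\omega T(\Upsilon)]^2}{\mathbb E[T(\Upsilon)^2]} .
$$
The largest possible value of $I_T$ is $I(\Upsilon)$. Let $\hat c_m$ be the average of $y\,h_m(\langle\hat\theta,x\rangle)$ over $\lceil\sqrt d\,\rceil$ further samples, and set
$$
\hat f(x)=\sum_{m=0}^{M}\hat c_m\,h_m(\langle\hat\theta,x\rangle),\qquad M=\lfloor\tfrac14\log d\rfloor .
$$

**Theorem 3.1.** *Let $\phi$ be admissible and $\varpi\ne0$, and let $d\to\infty$ with $n/d\to\delta\in(0,\infty)$.*

*(a) For almost every $\xi\in\mathbb R^{1+k}$, the transformation $T(\Upsilon)=\exp\langle\xi,\tanh\Upsilon\rangle$ has $I_T>0$. Here $\tanh$ acts entrywise.*

*(b) Put $q=\delta I_T/(1+\delta I_T)$. In probability, $\langle\hat\theta,\theta_0\rangle^2\to q$ and*
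$$
\mathbb E_x(\hat f-f_0)^2\to\sum_{m\ge1}c_m^2(1-q^m)\le\frac{\mathbb E[\phi'(\omega)^2]}{1+\delta I_T},
\qquad
\mathbb E_x\|\nabla\hat f-\nabla f_0\|^2\to\sum_{m\ge1}m\,c_m^2(1-q^m).
$$

*(c) On average over $V_k$ and a uniformly random $\theta_0$, every unit-norm estimator $\tilde\theta$ based on $n$ samples satisfies $\limsup\mathbb E\langle\tilde\theta,\theta_0\rangle^2\le\delta$.*

Drawing $\xi$ at random gives an algorithm that runs in time $O(nd)$ and uses none of $\phi$, $C_\eta$, $\varpi$ or $V_k$. Its overlap is positive for every $\delta>0$, so there is no weak recovery threshold. Both errors vanish as $\delta\to\infty$, including the gradient error in the $d-k$ unobserved directions. In contrast, the RF error in [1] stays above $\sum_{m\ge2}c_m^2$. Part (c) shows that order $d$ samples are necessary.

### 3.2 Dependence on the ridge function

For smooth noiseless data, the signal strength has an explicit lower bound.

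**Theorem 3.2.** *Let $C_\eta=0$ and $\varpi\neq0$. Let $\phi\in C^\infty$ be nonconstant, with each derivative of at most polynomial growth. Then each $\phi^{(m)}(\omega)$ is almost surely a function of $\Upsilon$, and*
$$
I(\Upsilon)\,\operatorname{Var}\phi^{(m-1)}(\omega)\ \ge\ m!\,c_m^2\qquad\text{for all } m\ge1 .
$$
*Consequently,*
$$
I(\Upsilon)\ \ge\ \frac{\operatorname{Var}\phi(\omega)}{\sum_{m\ge1}\operatorname{Var}\phi^{(m-1)}(\omega)/m!}.
\tag{3.1}
$$
*If $\phi$ is also real analytic and not periodic, then $I(\Upsilon)=1$. For $\phi(\omega)=\cos\Omega\omega$ and $\Omega\to\infty$, the right side of (3.1) is $(1+o(1))\Omega^2e^{-\Omega^2}$ and the left side is $(2+o(1))\Omega^2e^{-\Omega^2}$.*

The signal strength is therefore always positive, but not uniformly so. For a cosine, the labels reveal exactly $\omega$ modulo $2\pi/\Omega$, which is the noiseless form of the observation in continuous LWE [18].

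### 3.3 Impact of the loss function

For any network, the parameter gradient of the squared Sobolev loss is affine in $y'$. We show that no fixed polynomial degree in $y'$ is enough to exploit Theorem 2.1.

Let $P_\theta$ be the law of $(x,\Upsilon)$ for teacher $\theta$ and alignment $\varpi$. Let $P_0$ be the product of its two marginals. A *query of degree $D$* is a function
$$
Q(x,y,y')=\sum_{|\beta|\le D}Q_\beta(x,y)\,(y')^\beta,\qquad Q_\beta\in L^2(P_0),\quad\|Q\|_{L^2(P_0)}\le1 .
$$
Its dependence on $x$ and $y$ is otherwise arbitrary. An oracle of tolerance $\epsilon$ returns $\mathbb E_{P_{\theta_0}}Q$ up to an error of at most $\epsilon$.

**Theorem 3.3.** *For all integers $L,D\ge1$ there is a nonzero $\phi\in C_c^\infty(\mathbb R)$ such that*
$$
\mathbb E\big[\mathrm{He}_m(\omega)\,\phi'(\omega)^l\ \big|\ \phi(\omega)\big]=0
\qquad(1\le m\le L,\ \ 0\le l\le D).
\tag{3.2}
$$
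*For this $\phi$, fix $\varpi$ and $C_\eta\succ0$. Let $d$ be large, let $V_k^\top V_k\succeq\frac d2I_k$, and draw $\theta_0$ uniformly from the unit vectors with $V_k^\top\theta_0=\varpi$. There is an oracle of tolerance $\epsilon$ against which any algorithm making $N$ adaptive queries of degree $D$, with unit-norm output $\tilde\theta$, satisfies*
$$
\mathbb E\langle\tilde\theta,\theta_0\rangle^2\le C\big(d^{-1}+N\epsilon^{-2}d^{-(L+1)/2}\big).
$$
*The constant $C$ does not depend on $d$, $N$ or $\epsilon$.*

The condition on $V_k$ holds with probability tending to one. At the usual tolerance $\epsilon=n^{-1/2}$, weak recovery by such queries requires $Nn\gtrsim d^{(L+1)/2}$, where $L$ is arbitrary. Theorem 3.1 learns the same target from $O(d)$ samples. As with any SQ bound, this does not cover algorithms that exploit individual samples, for example through batch reuse [19].

## 4 Discussion and outlook

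A shared sketch reveals almost nothing about the direction of a gradient, yet it removes the polynomial gap between the statistical and computational sample complexities of single-index learning. The modest gains found in [1] thus reflect the learner. Theorem 3.3 indicates that training the hidden layer is only part of the remedy in the worst case, because the loss must also process the derivative label nonlinearly.

Three questions remain. We do not know whether Theorem 2.1 holds for every nonconstant Lipschitz $\phi$. We know no $g$ as in Theorem 2.2(a) with exponent greater than one. Finally, the decay assumption in that theorem serves to make the relevant fibers of $(g,\nabla g)$ finite, and infinite fibers would need another argument.

## Appendix A: Two lemmas

**Lemma A.1.** *Let $H$ be an integrable random variable and $Y$ a random vector. Let $\eta$ be a possibly degenerate Gaussian vector independent of $(H,Y)$. Then $\mathbb E[H\mid Y+\eta]=0$ if and only if $\mathbb E[H\mid Y]=0$.*

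*Proof.* By uniqueness of Fourier transforms, $\mathbb E[H\mid Y]=0$ exactly when $\mathbb E[He^{i\langle\xi,Y\rangle}]=0$ for all $\xi$. Adding $\eta$ multiplies this function by a Gaussian characteristic function, which has no zeros. ∎

Let $\mathcal F$ be the completed $\sigma$-field generated by $(\phi(\omega),\phi'(\omega))$. The next lemma says that $\mathcal F$ is closed under differentiation wherever $\phi'\ne0$.

**Lemma A.2.** *Let $\phi$ be locally absolutely continuous. Let $\psi$ be a Borel function, differentiable almost everywhere, such that $\psi(\omega)$ is $\mathcal F$-measurable. Then $\psi'(\omega)\mathbf 1\{\phi'(\omega)\ne0\}$ is $\mathcal F$-measurable.*

*Proof.* Put $\Gamma=(\phi,\psi)$. Call $(s,t)$ a *crossing* if $\Gamma(s)=\Gamma(t)$ and the derivatives $\Gamma'(s)$, $\Gamma'(t)$ exist and are linearly independent. At a crossing,
$$
\Gamma(s+a)-\Gamma(t+b)=a\Gamma'(s)-b\Gamma'(t)+o(|a|+|b|),
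$$
which is nonzero for all small $(a,b)\neq0$. Crossings are therefore isolated in $\mathbb R^2$, so there are at most countably many.

Let $\tilde\omega$ be a conditionally independent copy of $\omega$ given $(\phi(\omega),\phi'(\omega))$. Both variables are standard Gaussian. Almost surely, $\Gamma$ is differentiable at both, $\Gamma(\omega)=\Gamma(\tilde\omega)$, $\phi'(\omega)=\phi'(\tilde\omega)$, and $(\omega,\tilde\omega)$ is not a crossing. The two tangent vectors then have determinant zero, that is,
$$
\phi'(\omega)\big(\psi'(\omega)-\psi'(\tilde\omega)\big)=0 .
$$
A random variable that equals its conditionally independent copy has a degenerate conditional law, and so is $\mathcal F$-measurable. ∎

## Appendix B: Proof of Theorem 2.1

By Lemma A.1 and $\varpi\ne0$, it suffices to show that $\mathbb E[\omega\mid\mathcal F]\ne0$. Let $\psi$ be the right-continuous version of $\phi'$ with locally bounded variation. Consider the test functions
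$$
T=\chi(\phi)\,b(\psi),\qquad\chi\in C_c^1(\mathbb R),\quad b\in C_c^1(\mathbb R\setminus\{0\}).
\tag{B.1}
$$
Let $(\mathrm H_m)$ be the statement that $\mathbb E[\mathrm{He}_m(\omega)\mid\mathcal F]=0$ almost surely on $\{\psi(\omega)\neq0\}$. Equivalently, $\mathbb E[\mathrm{He}_mT]=0$ for every $T$ in (B.1).

**Step 1: $\phi$ has an absolutely continuous law on $\{\psi\ne0\}$.** The function $\phi$ is locally Lipschitz. For a null Borel set $A$, the area formula gives
$$
\int_{\phi^{-1}(A)}|\psi|\,d\omega=\int_A\#\phi^{-1}(y)\,dy=0 .
$$
Hence $\phi^{-1}(A)\cap\{\psi\ne0\}$ is null.

**Step 2: $(\mathrm H_m)$ implies $(\mathrm H_{m+1})$.** The function $b\circ\psi$ has locally bounded variation. Its Lebesgue decomposition is
$$
d(b\circ\psi)=b'(\psi)\psi'\,d\omega+d\nu ,
$$
with $\nu$ singular. Since $\mathrm{He}_{m+1}\varrho=-(\mathrm{He}_m\varrho)'$, integration by parts gives
$$
\int\chi(\phi)\,b(\psi)\,\mathrm{He}_{m+1}\,\varrho\,d\omega
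=\int\big[\chi'(\phi)\,\psi\,b(\psi)+\chi(\phi)\,b'(\psi)\,\psi'\big]\mathrm{He}_m\,\varrho\,d\omega
+\int\chi(\phi)\,\mathrm{He}_m\,\varrho\,d\nu .
$$
All integrals converge absolutely because the variation of $\psi$ grows at most polynomially. The bracket vanishes on $\{\psi=0\}$ and is $\mathcal F$-measurable by Lemma A.2. By $(\mathrm H_m)$, the first integral on the right is zero.

As $\chi$ is arbitrary, the finite signed measures $b(\psi)\mathrm{He}_{m+1}\varrho\,d\omega$ and $\mathrm{He}_m\varrho\,d\nu$ have the same image under $\phi$. The first image is absolutely continuous by Step 1. The second is singular, because $\nu$ is carried by a null set and $\phi$ maps null sets to null sets. Both images therefore vanish, which is $(\mathrm H_{m+1})$.

**Step 3: conclusion.** Suppose that $\mathbb E[\omega\mid\mathcal F]=0$. Then $(\mathrm H_m)$ holds for all $m\ge1$. By completeness of the Hermite polynomials, every $T$ in (B.1) is almost surely constant.

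Since $\phi$ is nonconstant, we can choose $b$ so that $\{b(\psi)\ne0\}$ has positive probability. By Step 1, the law of $\phi$ on this event has no atoms. So there are $\chi_1,\chi_2$ with disjoint supports for which neither $T_i=\chi_i(\phi)b(\psi)$ is almost surely zero. Then $T_1$ and $T_2$ are nonzero constants with $T_1T_2=0$, a contradiction. ∎

## Appendix C: Proof of Theorem 2.2

We use the following result [12].

**Ax's theorem.** *If $y_1,\dots,y_s\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$ and $s\ge1$, then $\mathbb C(y_1,\dots,y_s,e^{y_1},\dots,e^{y_s})$ has transcendence degree at least $s+1$ over $\mathbb C$.*

Multiplying $g$ by a nonzero constant does not change the $\sigma$-fields generated by noiseless labels. We may thus normalize $g$ as follows.

**Proposition C.1.** *Let $g\in C^\infty(\mathbb R^r)$ tend to zero at infinity, with $\max g=3$, and let $z\sim\mathcal N(0,I_r)$.*

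*(i) There are $a\le r$ and $1\le l\le N_r$ such that $\mathbb E[\mathrm{He}_l(z_a)\mid g,\nabla g]$ is not almost surely zero on $\{g>1\}$.*

*(ii) For every $e\ne0$, we have $\mathbb E[\langle e,z\rangle\mid g,\nabla g,\nabla^2g]\ne0$.*

### C.1 Reduction to finitely many branches

Let $J$ denote $(g,\nabla g)$ in case (i) and $(g,\nabla g,\nabla^2g)$ in case (ii). The set $K=\{g\ge1\}$ is compact, so it lies in an open ball of some radius $R$ about the origin. For $\|u\|<1/R$, a maximizer of $g(z)-\langle u,z\rangle$ on the closed ball satisfies $g\ge3-2R\|u\|>1$. It is thus an interior point, and $\nabla g=u$ there.

By Sard's theorem, some such $u\ne0$ is a regular value of $\nabla g$. It has finitely many preimages in $K$. The inverse function theorem and compactness give a ball $O\not\ni0$ around it and smooth local inverses $z_1,\dots,z_p:O\to\mathbb R^r$ of $\nabla g$. Their images are disjoint and cover $K\cap(\nabla g)^{-1}(O)$, and we may arrange that $g\circ z_1>1$ on $O$.

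The set $\{j:J(z_j(u))=J(z_1(u))\}$ takes finitely many values as $u$ varies. Let $\mathcal J$ be a value taken on a Borel set $O_0\subset O$ of positive measure. For Borel $A\subset O_0$,
$$
\{z:\ \nabla g(z)\in A,\ J(z)=J(z_1(\nabla g(z)))\}=\bigcup_{j\in\mathcal J}z_j(A).
$$
This set is $J$-measurable and lies in $\{g>1\}$. Suppose that a polynomial $H$ satisfies $\mathbb E[H(z)\mid J]=0$ on $\{g>1\}$. A change of variables then gives
$$
\sum_{j\in\mathcal J}H(z_j(u))\,\varrho(z_j(u))\,|\det Dz_j(u)|=0\qquad\text{for almost every }u\in O_0.
\tag{C.1}
$$

Fix a density point $u_0$ of $O_0$. A smooth function that vanishes almost everywhere on $O_0$ has zero Taylor series at $u_0$. Otherwise its lowest nonzero homogeneous term would keep it nonzero on an open cone near $u_0$, contradicting density one. From now on we read (C.1) and $J\circ z_j=J\circ z_1$, for $j\in\mathcal J$, as identities of formal power series in $u-u_0$.

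### C.2 Rigidity along a ray

The matrix $Dz_j=(\nabla^2g(z_j))^{-1}$ is symmetric, and $\nabla(g\circ z_j)(u)=Dz_j(u)\,u$. Since $g\circ z_j=g\circ z_1$, the differences $\Delta_j=z_j-z_1$ satisfy
$$
(u\cdot\nabla)\Delta_j=0,\qquad\text{and hence}\qquad(u\cdot\nabla)D\Delta_j=-D\Delta_j .
$$
Substitute $u=(1+t)u_0$. Along this ray, $\Delta_j$ is a constant vector and $(1+t)D\Delta_j$ is a constant symmetric matrix $B_j$ with $B_ju_0=0$. Define the formal series
$$
\zeta(t)=z_1((1+t)u_0),\qquad W(t)=(1+t)\,Dz_1((1+t)u_0).
$$
Note that $\zeta'(0)=Dz_1(u_0)u_0\ne0$. Up to a common factor, the Jacobians in (C.1) are
$$
w_j(t):=(1+t)^r|\det Dz_j|=\pm\det(W(t)+B_j).
$$

Choose an orthonormal basis whose last vector is parallel to $u_0$. In this basis, each $B_j$ is supported in the leading $(r-1)\times(r-1)$ block. Expand $\det(W+B_j)$ into products of minors of $B_j$ and complementary minors of $W$. The block has $\sum_i\binom{r-1}{i}^2=N_r$ minors, counting the empty one. Consequently, *all the $w_j$ lie in one real subspace of $\mathbb R[[t]]$ of dimension at most $N_r$.*

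### C.3 Proof of Proposition C.1

*(i)* Suppose the claim fails. Put $y_j=-\langle\Delta_j,\zeta-\zeta(0)\rangle\in t\,\mathbb R[[t]]$. Then $\varrho(\zeta+\Delta_j)=\varrho(\zeta)\kappa_je^{y_j}$ for constants $\kappa_j>0$. Set $\pi_j=\kappa_je^{y_j}w_j$ and $\Pi=\sum_j\pi_j$, so that $\Pi(0)>0$. By (C.1),
$$
\sum_j\pi_j\,\mathrm{He}_l(\zeta_a+\Delta_{j,a})=0\qquad(a\le r,\ \ 1\le l\le N_r).
$$
Apply the identity $\mathrm{He}_l(x+y)=\sum_i\binom li y^{l-i}\mathrm{He}_i(x)$ with $x=\zeta_a+\Delta_{j,a}$ and $y=-\zeta_a$. Only the term $i=0$ survives the sum over $j$, so
$$
\sum_j\pi_j\,\mathrm{He}_l(\Delta_{j,a})=\Pi\cdot(-\zeta_a)^l\qquad(0\le l\le N_r).
\tag{C.2}
$$

Let $F=\mathbb C(e^{y_j}:j\in\mathcal J)\subset\mathbb C((t))$. By Section C.2, the left sides of (C.2) lie in an $F$-vector space of dimension at most $N_r$. The $N_r+1$ powers $1,\zeta_a,\dots,\zeta_a^{N_r}$ are therefore linearly dependent over $F$. So every $\zeta_a$, and hence every $y_j$, is algebraic over $F$.

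If all $y_j$ vanish, then $F=\mathbb C$ and $\zeta$ is constant, contradicting $\zeta'(0)\ne0$. Otherwise, choose among the $y_j$ a basis $\tilde y_1,\dots,\tilde y_s$ of their $\mathbb Q$-span. The field $F$ is algebraic over $\mathbb C(e^{\tilde y_1},\dots,e^{\tilde y_s})$. Thus the $\tilde y_i$ and their exponentials generate a field of transcendence degree at most $s$, contradicting Ax's theorem.

*(ii)* Here the Hessians of the branches also agree, so $Dz_j=Dz_1$. Each $\Delta_j$ is then constant as a series in all $r$ variables. Put $\Phi=\sum_{j\in\mathcal J}\varrho(\cdot+\Delta_j)$. If the claim fails, (C.1) with $H=\langle e,\cdot\rangle$ gives $(\partial_e\Phi)\circ z_1=0$ as a formal series. Since $z_1$ is locally invertible and $\Phi$ is real analytic, $\partial_e\Phi$ vanishes identically. This is impossible, because $\Phi$ is positive and tends to zero at infinity. ∎

### C.4 Deduction of the theorem

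By Lemma A.1, we may remove the noise. If $\varpi$ has rank $r$, then $\varpi\nabla g$ determines $\nabla g$, and the sketched Hessian $\varpi\nabla^2g\,\varpi^\top$ determines $\nabla^2g$. Part (c) is now Proposition C.1(ii).

For (a), put $s=r-\dim S$ and suppose that $\ell(S)>N_s$. Then every Hermite polynomial in $z_{S^\perp}$ of degree between $1$ and $N_s$ has zero conditional mean given $(g,\nabla_{S^\perp}g,z_S)$. Test this against a countable dense family of compactly supported continuous functions and apply Fubini's theorem. For almost every $\sigma\in S$, these polynomials have zero conditional mean given the value and gradient of the slice $g(\sigma+\cdot)$ on $S^\perp$. Every slice tends to zero at infinity, and the slice is nonzero for $\sigma$ in a nonempty open set. This contradicts Proposition C.1(i) in dimension $s$.

For (b), Proposition C.1(i) provides $a$, $l$ and $\chi\in C_c((1,\infty))$ such that the image of $\mathrm{He}_l(z_a)\chi(g)\varrho\,dz$ under $\nabla g$ is a nonzero measure. This measure has compact support. Its Fourier transform
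$$
v\mapsto\mathbb E\big[\mathrm{He}_l(z_a)\,\chi(g)\,e^{i\langle v,\nabla g\rangle}\big]
$$
is therefore real analytic and nonzero almost everywhere. Take $v$ to be the first row of $\varpi$. ∎

## Appendix D: Proofs of Theorems 3.1 and 3.2

### D.1 Proof of Theorem 3.1

*(a)* By Theorem 2.1, $A\mapsto\mathbb E[\omega\mathbf 1\{\tanh\Upsilon\in A\}]$ is a nonzero signed measure with bounded support. Its Laplace transform is $\xi\mapsto\mathbb E[\omega\exp\langle\xi,\tanh\Upsilon\rangle]$. This function is real analytic. It is not identically zero, since the moments of the measure cannot all vanish. Its zero set is thus null.

*(b)* Write $T_i=T(\Upsilon_i)$. The components of the $x_i$ orthogonal to $\theta_0$ are independent of all $(\omega_i,\Upsilon_i)$. Hence, in distribution,
$$
\frac1n\sum_iT_ix_i=\Big(\frac1n\sum_iT_i\omega_i\Big)\theta_0+\Big(\frac1{n^2}\sum_iT_i^2\Big)^{1/2}G,
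$$
where $G$ is an independent standard Gaussian vector in $\theta_0^\perp$. By the law of large numbers, the squared norms of the two terms tend to $\mathbb E[\omega T]^2$ and $\mathbb E[T^2]/\delta$. So $\mu:=\langle\hat\theta,\theta_0\rangle$ satisfies $\mu^2\to q$.

Set $\hat c_m=0$ for $m>M$. The component of $\hat f-f_0$ of Hermite degree $m$ has squared norm
$$
e_m=c_m^2(1-\mu^{2m})+(\hat c_m-c_m\mu^m)^2 .
$$
The two errors are $\sum_me_m$ and $\sum_mm\,e_m$. For $m\le M$ and given $\hat\theta$, the estimate $\hat c_m$ has mean $c_m\mu^m$. Its variance is at most $C3^m/\sqrt d$, by Cauchy–Schwarz and the hypercontractive bound $\|h_m\|_4\le3^{m/2}$. Since $\sum_mm\,c_m^2=\mathbb E[\phi'^2]<\infty$,
$$
\mathbb E\sum_{m\ge0}(1+m)(\hat c_m-c_m\mu^m)^2\le\frac{C(1+M)3^M}{\sqrt d}+\sum_{m>M}(1+m)c_m^2\longrightarrow0 .
$$
Both limits now follow by dominated convergence. The stated inequality uses $1-q^m\le m(1-q)$.

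*(c)* We may assume $\delta<1$. Reveal the inputs, the sketch, the noise, and the projection $\theta_\parallel$ of $\theta_0$ onto the span of the inputs and sketch directions. These determine the data. Given them, $\theta_0-\theta_\parallel$ is uniform on a centered sphere in a space of dimension $d-n-k$. Therefore
$$
\mathbb E\langle\tilde\theta,\theta_0\rangle^2\le\mathbb E\|\theta_\parallel\|^2+\frac1{d-n-k}=\frac{n+k}d+\frac1{d-n-k}.\qquad∎
$$

### D.2 Proof of Theorem 3.2

If a smooth function vanishes on a set, its derivative vanishes at all non-isolated points of that set. By induction, $\phi^{(m)}=0$ almost everywhere on $\{\phi'=0\}$ for every $m\ge1$. Applying Lemma A.2 successively to $\phi',\phi'',\dots$ now shows that every $\phi^{(m)}(\omega)$ is $\mathcal F$-measurable. Gaussian integration by parts gives
$$
\sqrt{m!}\,c_m=\mathbb E[\phi^{(m)}]=\mathbb E[\omega\,\phi^{(m-1)}]=\operatorname{Cov}\big(\mathbb E[\omega\mid\mathcal F],\ \phi^{(m-1)}\big).
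$$
Cauchy–Schwarz yields the bound for each $m$. Dividing by $m!$ and summing yields (3.1).

A conditionally independent copy $\tilde\omega$ given $\mathcal F$ satisfies $\phi^{(m)}(\tilde\omega)=\phi^{(m)}(\omega)$ for all $m\ge0$. If $\phi$ is analytic, it is then invariant under translation by $\tilde\omega-\omega$. For nonperiodic $\phi$ this forces $\tilde\omega=\omega$, so $I(\Upsilon)=1$.

For the cosine, $\operatorname{Var}\phi^{(m)}=(\frac12+o(1))\Omega^{2m}$ uniformly in $m$, which gives the right side of (3.1). The label is equivalent to $s=\omega\bmod2\pi/\Omega$. By Poisson summation, $s$ has density
$$
\Phi(s)=\sum_{j\in\mathbb Z}\varrho\Big(s+\frac{2\pi j}\Omega\Big)=\frac\Omega{2\pi}\Big(1+2\sum_{j\ge1}e^{-j^2\Omega^2/2}\cos j\Omega s\Big).
$$
Since $\mathbb E[\omega\mid s]=-\Phi'(s)/\Phi(s)$, we obtain
$$
I(\Upsilon)=\int_0^{2\pi/\Omega}\frac{\Phi'^2}{\Phi}\,ds=(2+o(1))\,\Omega^2e^{-\Omega^2}.\qquad∎
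$$

## Appendix E: Proof of Theorem 3.3

### E.1 Construction of the ridge function

Put $H_m=\mathrm{He}_m\varrho$ for $1\le m\le L+1$. Let $\mathcal D=\{0,\dots,D\}\setminus\{1\}$, a set of $D$ elements. For finitely many nodes $s_j$ and speeds $v_j>0$, define
$$
G_{ml}(s,v)=\sum_jH_m(s_j)\,v_j^{1-l}\qquad(1\le m\le L+1,\ \ l\in\mathcal D).
$$
We first find a zero of $G$ with distinct nodes at which $\partial_vG$ is surjective.

Take $s_j=jh$ for $|j|\le h^{-2}$, and let $\nu(j)\in\{1,\dots,D\}$ be congruent to $j$ modulo $D$. For $\beta$ in a small fixed ball about zero in $\mathbb R^{(L+1)\times D}$, set
$$
v_j(\beta)=\nu(j)\Big(1+\sum_{m'}\beta_{m'\nu(j)}H_{m'}(s_j)\Big).
$$
As $h\to0$, the Riemann sums $Dh\,G_{ml}(s,v(\beta))$ converge in $C^1$ on this ball to
$$
\bar G_{ml}(\beta)=\sum_{\nu=1}^D\nu^{1-l}\int H_m\Big(1+\sum_{m'}\beta_{m'\nu}H_{m'}\Big)^{1-l}ds .
$$
We have $\bar G(0)=0$ and
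$$
\frac{\partial\bar G_{ml}}{\partial\beta_{m'\nu}}(0)=(1-l)\,\nu^{1-l}\int H_mH_{m'}\,ds .
$$
This is the Kronecker product of a row-scaled generalized Vandermonde matrix and a Gram matrix of linearly independent functions, so it is invertible. A nondegenerate zero persists under small $C^1$ perturbations. For small $h$ we thus obtain the required zero $(s^0,v^0)$.

By the implicit function theorem, there is a smooth positive vector field $v(s)$ near $s^0$ with $G(s,v(s))=0$. Solve $\dot s=v(s)$ with $s(0)=s^0$ on an interval $[0,t_0]$, chosen so short that the intervals $s_j([0,t_0])$ are disjoint. Pick a nonzero $\chi\in C_c^\infty((0,t_0))$. Define $\phi(s_j(t))=\chi(t)$, and $\phi=0$ elsewhere. Then $\phi\in C_c^\infty$ and $\phi'(s_j(t))=\chi'(t)/\dot s_j(t)$.

Let $T$ be continuous, $l\in\mathcal D$ and $1\le m\le L+1$. If $l=0$, we may assume $T(0)=0$, because $\mathbb E[\mathrm{He}_m]=0$. A change of variables on each interval gives
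$$
\mathbb E\big[\mathrm{He}_m\,\phi'^{\,l}\,T(\phi)\big]=\int_0^{t_0}T(\chi)\,\chi'^{\,l}\,G_{ml}(s,\dot s)\,dt=0 .
$$
For $l=1$ and $m\le L$, let $\tilde T$ be an antiderivative of $T$. Integration by parts and the case $l=0$ give
$$
\mathbb E[\mathrm{He}_m\,\phi'\,T(\phi)]=\mathbb E[\mathrm{He}_{m+1}\,\tilde T(\phi)]=0 .
$$
This proves (3.2).

### E.2 The query bound

Since $\phi$ and $\phi'$ are bounded and $C_\eta\succ0$, the ratio $dP_\theta/dP_0$ is at most $Ce^{C\|\Upsilon\|}$. It therefore lies in $L^2(P_0)$, with Hermite expansion
$$
\frac{dP_\theta}{dP_0}=\sum_{m\ge0}h_m(\langle\theta,x\rangle)\,Z_m(\Upsilon),\qquad Z_m=\mathbb E[h_m(\omega)\mid\Upsilon],\qquad\sum_m\|Z_m\|^2<\infty .
$$
For fixed $x$ and fixed noise, a query $Q$ is a polynomial of degree at most $D$ in $\phi'(\omega)$, with coefficients that are functions of $\phi(\omega)$. By (3.2) and Fubini's theorem, $Q$ is orthogonal to the terms with $1\le m\le L$. Let $R_\theta$ be the sum of the terms with $m>L$. Then
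$$
\Delta(\theta):=\mathbb E_{P_\theta}Q-\mathbb E_{P_0}Q=\langle Q,R_\theta\rangle,
\qquad
|\langle R_\theta,R_{\theta'}\rangle|\le C|\langle\theta,\theta'\rangle|^{L+1}.
$$

A draw from the prior has the form $\theta=\theta_V+(1-\|\theta_V\|^2)^{1/2}e$. Here $\theta_V=V_k(V_k^\top V_k)^{-1}\varpi$ satisfies $\|\theta_V\|^2\le2\|\varpi\|^2/d$, and $e$ is a uniform unit vector orthogonal to the columns of $V_k$. Two independent draws thus satisfy $\mathbb E\langle\theta,\theta'\rangle^{2L+2}\le Cd^{-(L+1)}$. Applying Cauchy–Schwarz twice,
$$
\mathbb E\Delta^2=\big\langle Q,\mathbb E[\Delta(\theta)R_\theta]\big\rangle
\le\big(\mathbb E[\Delta(\theta)\Delta(\theta')\langle R_\theta,R_{\theta'}\rangle]\big)^{1/2}
\le(\mathbb E\Delta^2)^{1/2}\big(\mathbb E\langle R_\theta,R_{\theta'}\rangle^2\big)^{1/4}.
$$
Hence $\mathbb E\Delta^2\le Cd^{-(L+1)/2}$.

Let the oracle answer $\mathbb E_{P_0}Q$ whenever this is within tolerance, and answer exactly otherwise. Condition on the internal randomness of the algorithm, and consider the run in which every answer is $\mathbb E_{P_0}Q$. Its queries and output do not depend on $\theta_0$, so its expected squared overlap is at most $\|\theta_V\|^2+1/(d-k)\le C/d$. By Markov's inequality and a union bound, the actual run differs from this one with probability at most $CN\epsilon^{-2}d^{-(L+1)/2}$. ∎

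## References

[1] K. Fisher, M. T. C. Li, Y. Marzouk, T. Schorlepp. Precise asymptotic analysis of Sobolev training for random feature models. arXiv:2511.03050 (2025).

[2] W. M. Czarnecki, S. Osindero, M. Jaderberg, G. Świrszcz, R. Pascanu. Sobolev training for neural networks. NeurIPS (2017).

[3] T. O'Leary-Roseberry, P. Chen, U. Villa, O. Ghattas. Derivative-informed neural operator: an efficient framework for high-dimensional parametric derivative learning. J. Comput. Phys. (2024).

[4] A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529 (2024).

[5] A. Damian, J. D. Lee, J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500 (2025).

[6] E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborová, B. Loureiro, F. Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480 (2024).

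[7] M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. Found. Comput. Math. (2019).

[8] E. Cornacchia, D. Mikulincer, E. Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. COLT (2025).

[9] M. Fornasier, K. Schnass, J. Vybíral. Learning functions of few arbitrary linear parameters in high dimensions. Found. Comput. Math. (2012).

[10] P. G. Constantine, E. Dow, Q. Wang. Active subspace methods in theory and practice: applications to kriging surfaces. SIAM J. Sci. Comput. (2014).

[11] P. J. Olver. *Equivalence, Invariants, and Symmetry.* Cambridge University Press (1995).

[12] J. Ax. On Schanuel's conjectures. Ann. of Math. 93, 252–268 (1971).

[13] A. Okuno. Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334 (2026).

[14] C. Améndola, J. I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558 (2026).

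[15] K.-C. Li. Sliced inverse regression for dimension reduction. J. Amer. Statist. Assoc. (1991).

[16] B. Szörényi. Characterizing statistical query learning: simplified notions and proofs. ALT (2009).

[17] N. Joshi, T. Misiakiewicz, N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. NeurIPS (2024).

[18] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC (2021).

[19] Y. Dandi, E. Troiani, L. Arnaboldi, L. Pesce, L. Zdeborová, F. Krzakala. The benefits of reusing batches for gradient descent in two-layer networks: breaking the curse of information and leap exponents. ICML (2024).
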